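# What Botnets Need: The Randomness Cost of Asynchronous Brute-Force Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salamatian, Huleihel, Beirami, Cohen and Médard showed that agents whose guesses arrive in the worst possible order can match the guesswork exponent of a synchronized attack by guessing at random. We determine how much randomness this takes. In our model the agents prepare $M$ queries, each computed from a common seed with $C$ values and its own private seed with $K$ values. The ordering may depend on the strategy, but not on the seeds or the password, and a failed attack costs $M$.

For every distribution $P$ on a finite set of passwords, we find the number of seed values needed to bring the $\rho$-th guesswork moment down to $v$. The answer is exact up to a factor $1+o(1)$, provided that this number is large and that $v$ exceeds the synchronized moment by a polylogarithmic factor. For the mean, without a common seed, it is $\sum_x MP(x)/(MP(x)+v)$.

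For i.i.d. passwords of length $n$, with at least as many queries as passwords, this gives a single-letter trade-off between the seed rates and the guesswork exponent. In particular, for every non-uniform source, seeds of $o(n)$ bits make the attack exponentially slower than a synchronized one. In contrast, $\log_2 n+\omega(1)$ bits suffice to succeed with high probability within any query budget whose rate exceeds the entropy.

## I. Introduction

A botnet spreads a brute-force attack over many machines, and in doing so it gives up control of the order in which its guesses reach the target. Salamatian et al. [1] modeled this by a min-max game. The agents fix their strategies, the queries are delivered in the least favorable order, and the cost is a moment of the number of queries up to the first correct one. For i.i.d. passwords, they proved that independent guesses from a tilted distribution achieve the same exponent as the optimal synchronized list. They also observed that the natural deterministic strategies do poorly.

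Randomness therefore substitutes for synchronization, but the scheme of [1] uses a great deal of it. Any password can appear in any query, so each query needs a seed at least as long as the password. The goal of this paper is to find how far this can be reduced. We prove a lower bound on the seed size that holds for all strategies, and we construct strategies that meet it.

As an illustration, take the binary source with $P_X(1)=1/5$ considered in [1], and let the agents prepare $2^n$ queries. A synchronized attack takes about $2^{0.848n}$ guesses on average. The scheme of [1] matches this with guesses of entropy $0.918n$ bits each. We show that the threshold is $n\log_2(10/9)\approx0.152n$ bits, and that one seed of this length can serve the whole botnet. Below the threshold, each missing bit doubles the average cost, on the exponential scale.

We work under the following assumptions.

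1. There is one password, drawn from a known distribution on a finite set.
2. The agents prepare a finite number $M$ of queries. Remark 1 explains why this is needed once the seeds are short.
3. As in [1], the ordering is an arbitrary permutation. It depends on the strategy, but not on the password or on the random choices.
4. Randomness is measured by the length of the seeds.

The expected number of coin tosses would be a degenerate measure. An agent could send a tilted guess with probability $1/n$ and a fixed guess otherwise, and lose only a polynomial factor.

**Related Work:** Guesswork was introduced by Massey [2], and Arikan [3] found its exponent. Memoryless guessers were studied in [4], [5]. After [1], randomized guessing was made universal by Merhav and Cohen [6]. It was extended to individual sequences by Merhav [7], and to guessing with distortion by Kuzuoka [8]. These works place no limit on the supply of random bits, an assumption made explicit in [7]. We know of no earlier bound on the seed length of asynchronous guessing. Search without coordination is studied in [9]. Limited randomness has been studied for search on a line [10] and for arbitrarily varying channels [11].

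The closest combinatorial objects are dispersers, which are bipartite graphs in which every large set of left vertices sees most right vertices [12]. Radhakrishnan and Ta-Shma [13] determined their optimal degree up to a constant factor; see Alev and First [14] for recent refinements. For uniform passwords and private seeds, the degree bound of [13] already gives the order $M^\rho/K$ of our converse. Our problem differs in that passwords carry arbitrary weights, all prefixes of the ordering contribute to the cost together, and we seek the leading constant.

We borrow several tools. The random tables and the subsampling argument of Section IV are standard for dispersers. We also use dependent rounding [15], [16], small-bias sets [17], and the spectral analysis of extractors [18].

**Main Contributions:** Theorem 1 gives matching non-asymptotic bounds on the number of seed values, for every finite password distribution and every $\rho>0$. Its achievability part requires the target moment to exceed the synchronized one by a polylogarithmic factor. Corollary 1 gives the resulting exponent for i.i.d. passwords with $M\ge|\mathcal X|^n$, for all seed rates except one boundary value. The strategy behind these results comes from a probabilistic argument. For $\rho\ge1$ and no common seed, Theorem 2 attains the same exponent with an explicit polynomial-time strategy. Finally, Theorem 3 treats the probability of success within a fixed budget for i.i.d. passwords, where far shorter seeds suffice.

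Section II sets up the model. Section III studies the moments of the guesswork, and Section IV the probability of success.

## II. Notation and Background

Logarithms are natural unless a base is shown, $[k]=\{1,\dots,k\}$, and $[x]_+=\max\{x,0\}$. We write $a_n\doteq b_n$ if $n^{-1}\log(a_n/b_n)\to0$. Shannon entropy, Rényi entropy and divergence are denoted by $H$, $H_\alpha$ and $D(\cdot\|\cdot)$.

The password $X$ has distribution $P$ on a set of size $N\ge2$, with probabilities $p_1\ge\dots\ge p_N>0$. The rank of $x$ in this list is $G^*(x)$. By an *i.i.d. password* we mean $P=P_X^n$, where $P_X$ is a fixed distribution with full support on a finite alphabet $\mathcal X$, with $|\mathcal X|\ge2$. In that case [3],
$$\mathbb E[G^*(X)^\rho]\doteq e^{nE_\rho},\qquad E_\rho\triangleq\rho H_{\frac1{1+\rho}}(P_X).$$
We also need the source coding error exponent [19],
$$F(r)\triangleq\min\{D(Q\|P_X):H(Q)\ge r\}.$$
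It is zero for $r\le H(P_X)$ and infinite for $r>\log|\mathcal X|$.

**Seeded Guessing Strategies:** The common seed $W$ is uniform on $[C]$, and the private seeds $S_1,\dots,S_M$ are uniform on $[K]$. The seeds and the password are mutually independent. A strategy is a table $f$, and query $i$ is $f_i(W,S_i)$. We write $L\triangleq CK$ for the number of table entries per query.

An ordering $\pi$ is a permutation of $[M]$. Let $G$ be the position of the first correct query under $\pi$, with $G=M$ if no query is correct. The min-max problem of [1] becomes
$$\mathcal V_\rho\triangleq\min_f\max_\pi\mathbb E[G^\rho].$$

A *target* is a pair $z=(w,x)$, and its probability is $\mu(z)=P(x)/C$. Any function of $x$ is also regarded as a function of $z$. Query $i$ *covers* $(w,x)$ if $f_i(w,s)=x$ for some $s$. Each query covers at most $L$ targets. For a set $B$ of targets, $U(B)$ is the number of queries that cover no member of $B$.

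## III. Asynchronous Brute-Force Attack with Short Seeds

Fix $\rho>0$. For $v>0$, define
$$\sigma(x)\triangleq\left(1+\frac{M^\rho P(x)}{Cv}\right)^{-1/\rho},\qquad \Phi(v)\triangleq C\sum_x\big(1-\sigma(x)\big),\tag{1}$$
and let $\lambda\triangleq\log(3MCN)$. Our main result says that $\Phi(v)$ is the number of seed values required to reach the level $v$. We first state and discuss it, and then prove it through two lemmas.

**Theorem 1.** For every $\rho>0$ and $\epsilon\in(0,1)$ there is a constant $\kappa$ such that the following hold for all $P$, $M$, $C$, $K$ and $v>0$.

(a) If $\mathcal V_\rho\le v$, then $CK\ge(1-\epsilon)\Phi(v)-\rho^{-1}\log(1/\epsilon)$.

(b) If $CK\ge(1+\epsilon)\Phi(v)$ and $v\ge\kappa\lambda^{3\rho}\,\mathbb E[G^*(X)^\rho]$, then $\mathcal V_\rho\le v$.

Consider any sequence of instances in which $\Phi(v)/C\to\infty$ and $v/(\lambda^{3\rho}\mathbb E[G^*(X)^\rho])\to\infty$. The least sufficient $K$ is then $(1+o(1))\Phi(v)/C$, so the seed length $\log_2K$ is determined to within $o(1)$ bits. For $\rho=1$ and $C=1$, this reads
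$$K_{\min}\sim\sum_x\frac{MP(x)}{MP(x)+v}.$$

The term $1-\sigma(x)$ should be read as the fraction of queries that must have $x$ among their possible values. For unlikely passwords it is nearly proportional to $P(x)$. Scarce seed values are thus allocated according to the *untilted* distribution, which [1] shows to be exponentially suboptimal for independent guessing.

Both halves of the proof rest on one identity. By (1), $M^\rho\mu(z)\sigma(z)^\rho=v(1-\sigma(z)^\rho)$. In scheduling terms, all targets have the same Gittins-type index [20]. For any targets $z_1,\dots,z_k$, the following sum therefore telescopes:
$$\sum_{j=1}^k\mu(z_j)\Big(M\prod_{i\le j}\sigma(z_i)\Big)^\rho=v\Big(1-\prod_{i\le k}\sigma(z_i)^\rho\Big).\tag{2}$$

**Lemma 1 (Converse).** For every $v>0$,
$$\mathcal V_\rho\ge v\left(1-e^{-\rho(\Phi(v)-L)}\right).$$

*Proof.* Fix a strategy. We may assume $\Phi(v)>L$. We choose distinct targets $z_1,z_2,\dots$ and nested sets of queries $[M]=I_0\supseteq I_1\supseteq\cdots$.

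At step $j$, let $Z$ be the set of targets not yet chosen, and stop if $\sum_{z\in Z}(1-\sigma(z))<L$. Otherwise, the number of pairs $(i,z)\in I_{j-1}\times Z$ in which $i$ covers $z$ is at most
$$L|I_{j-1}|\le\sum_{z\in Z}(1-\sigma(z))\,|I_{j-1}|.$$
Hence some $z_j\in Z$ is covered by at most $(1-\sigma(z_j))|I_{j-1}|$ queries of $I_{j-1}$. Remove these queries to obtain $I_j$. By induction, $|I_j|\ge M\prod_{i\le j}\sigma(z_i)$.

Suppose that $k$ targets have been chosen when the process stops. Then $\sum_{j\le k}(1-\sigma(z_j))>\Phi(v)-L$, and so $\prod_{j\le k}\sigma(z_j)\le e^{-(\Phi(v)-L)}$.

Deliver $I_k$ first, then $I_{k-1}\setminus I_k$, and so on. If $(W,X)=z_j$, the first $|I_j|$ queries are all wrong, so $G\ge|I_j|$. Thus $\mathbb E[G^\rho]$ is at least the left side of (2), and the claim follows. ∎

To match this bound, we let each query cover $z$ with probability slightly above $1-\sigma(z)$. We also reserve a small part of the table for a distribution proportional to $1/G^*(x)$.

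**Lemma 2 (Achievability).** Let $\delta\in(0,1/2]$ and $\beta=(1+\delta)/(1-\delta)$. If $L\ge\beta\Phi(v)$, then
$$\mathcal V_\rho\le(\beta^\rho+\delta)\,v+\kappa'\lambda^{3\rho}\,\mathbb E[G^*(X)^\rho],$$
where $\kappa'$ depends only on $\rho$ and $\delta$.

*Proof.* **Step 1: the table.** Let $g(x)=\delta K/(\lambda G^*(x))$. Since $\lambda\ge1+\log N$, we have $\sum_xg(x)\le\delta K$. Call $x$ *frequent* if $g(x)\ge1$, and *rare* otherwise. For rare $x$, put
$$q(x)=\max\{g(x),\,1-\sigma(x)^{1+\delta}\}<1.$$
Bernoulli's inequality gives $1-\sigma^{1+\delta}\le(1+\delta)(1-\sigma)$. Therefore
$$\sum_{x\text{ frequent}}\lfloor g(x)\rfloor+\sum_{x\text{ rare}}q(x)\le\delta K+(1+\delta)\frac{\Phi(v)}C\le K.\tag{3}$$

Fill each row $f_i(w,\cdot)$ independently, as follows. Give $\lfloor g(x)\rfloor$ entries to each frequent $x$. Then draw a set of rare passwords using Lemma 4 in the appendix, with weights $q$, and give one entry to each of its members. By (3), this uses at most $K$ entries. Fill any remaining entries with a fixed password.

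For a nonempty set $B$ of rare targets, $U(B)$ is a sum of independent indicators with mean at most $M\prod_{z\in B}(1-q(z))$. By Lemma 5 in the appendix, the inequality
$$U(B)\le(1+\delta)M\prod_{z\in B}(1-q(z))+\frac{2\lambda|B|}\delta\tag{4}$$
fails with probability at most $e^{-\lambda|B|}$. Since $\sum_{b\ge1}(CN)^be^{-\lambda b}\le1/2$, with probability at least $1/2$ it holds for all such $B$. Fix a table with this property, and fix any ordering.

**Step 2: reduction to covering times.** Let $x$ be frequent. Given $W$, the queries equal $x$ independently, each with probability at least $\delta/(2\lambda G^*(x))$. Comparing with a geometric variable, frequent targets contribute $O_{\rho,\delta}(\lambda^\rho\mathbb E[G^*(X)^\rho])$ to $\mathbb E[G^\rho]$.

Let $h=\lceil\rho\lambda K\rceil$. For a rare target $z$, let $t_z$ be the position of the $h$-th query that covers $z$, and let $t_z=M$ if there is no such query. Given $(W,X)=z$, the probability that $h$ covering queries are all wrong is at most $(1-1/K)^h\le M^{-\rho}$. Hence
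$$\mathbb E[G^\rho\mid(W,X)=z]\le t_z^\rho+1.$$
It remains to bound the sum of $\mu(z)t_z^\rho$ over the rare targets.

**Step 3: targets cannot be delayed together.** Put $\Lambda=2(\rho+3/\delta)\lambda^3/\delta^2$. We claim that if $B$ is a nonempty set of rare targets, and $\Lambda G^*(z)\le t\le t_z$ for all $z\in B$, then
$$t\le\beta M\prod_{z\in B}(1-q(z))\le\beta M\prod_{z\in B}\sigma(z)^{1+\delta}.\tag{5}$$

The second inequality follows from the definition of $q$. For the first, note that each $z\in B$ has $q(z)\ge g(z)\ge\delta K\Lambda/(\lambda t)$. Thus
$$h+\frac{2\lambda}\delta\le\Big(\rho+\frac3\delta\Big)\lambda K\le\frac{\delta t\,q(z)}{2\lambda}.$$
Each $z\in B$ is covered by at most $h$ of the first $\lceil t\rceil$ queries. For nonempty $B'\subseteq B$, write $q(B')=\sum_{z\in B'}q(z)$. Then (4) gives
$$t\le U(B')+h|B'|\le(1+\delta)M\prod_{z\in B'}(1-q(z))+\frac{\delta t\,q(B')}{2\lambda}.$$
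So $t\le\beta M\prod_{z\in B'}(1-q(z))$ whenever $q(B')\le2\lambda$.

If $q(B)>2\lambda$, we could choose $B'$ with $\lambda<q(B')\le2\lambda$, because $q(z)<1<\lambda$. This would give $t\le\beta Me^{-\lambda}\le1$, contradicting $t\ge\Lambda$. Hence we may take $B'=B$, which proves (5).

**Step 4: summation.** Choose $\gamma\in(0,1/2]$, depending only on $\rho$ and $\delta$, such that
$$6^\rho\sum_{k\ge1}(\gamma2^{-k})^{\rho\delta/(1+\delta)}\le\delta.$$
We split the rare targets into three classes.

*(i) Targets with $\gamma t_z\le\Lambda G^*(z)$.* These contribute at most $(\Lambda/\gamma)^\rho\,\mathbb E[G^*(X)^\rho]$.

*(ii) Other targets with $t_z\ge\gamma M$.* List them as $z_1,z_2,\dots$ in non-increasing order of $t_z$. Each satisfies $\Lambda G^*(z)<\gamma t_z\le\gamma M$. So (5) applies with $B=\{z_1,\dots,z_j\}$ and $t=t_{z_j}$, and it gives $t_{z_j}\le\beta M\prod_{i\le j}\sigma(z_i)$. By (2), this class contributes at most $\beta^\rho v$.

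*(iii) The remaining targets.* For $k\ge1$ and $t=\gamma M2^{-k}$, let $B$ consist of those with $t\le t_z<2t$. They satisfy $\Lambda G^*(z)<2\gamma t\le t$. If $B$ is nonempty, (1) and (5) give
$$\frac{M^\rho\mu(B)}v\le\prod_{z\in B}\Big(1+\frac{M^\rho\mu(z)}v\Big)=\prod_{z\in B}\sigma(z)^{-\rho}\le\Big(\frac{3M}t\Big)^{\rho/(1+\delta)}.$$
Thus $B$ contributes at most $(2t)^\rho\mu(B)\le6^\rho v\,(t/M)^{\rho\delta/(1+\delta)}$. By the choice of $\gamma$, the sum over $k$ is at most $\delta v$.

Adding these three bounds to those of Step 2 proves the lemma. ∎

*Proof of Theorem 1.* The function $a\mapsto1-(1+a)^{-1/\rho}$ is concave and vanishes at $0$. Therefore
$$\Phi(v/s)\le s\,\Phi(v)\qquad\text{for all }s\ge1.\tag{6}$$

For (a), let $v'=v/(1-\epsilon)$, so that $\Phi(v')\ge(1-\epsilon)\Phi(v)$. If the conclusion fails, then $\rho(\Phi(v')-L)>\log(1/\epsilon)$. Lemma 1 then gives $\mathcal V_\rho>(1-\epsilon)v'=v$.

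For (b), choose $\delta$ so small that $\beta(\beta^\rho+2\delta)\le1+\epsilon$, and let $v'=v/(\beta^\rho+2\delta)$. By (6), $L\ge\beta\Phi(v')$. With $\kappa=\kappa'(\beta^\rho+2\delta)/\delta$, Lemma 2 gives $\mathcal V_\rho\le(\beta^\rho+\delta)v'+\delta v'=v$. ∎

We now specialize to the passwords studied in [1].

**Corollary 1.** Consider i.i.d. passwords, with $M\ge|\mathcal X|^n$. Let $M\doteq e^{nR}$, $C\doteq e^{nc}$ and $K\doteq e^{nr}$, where $r\ne\log|\mathcal X|$. Then, for every $\rho>0$,
$$\lim_{n\to\infty}\frac1n\log\mathcal V_\rho=\max\Big\{\rho H_{\frac1{1+\rho}}(P_X),\ \ \rho R-c-r-F(r)\Big\}.$$

*Proof.* Fix the seeds. For $t<M$, at most $t$ passwords have $G\le t$. Since $M\ge N$, it follows that $\mathcal V_\rho\ge\mathbb E[G^*(X)^\rho]$.

Let $v=e^{nu}$ and $s=\rho R-c-u$. The quantity $1-(1+a)^{-1/\rho}$ is within constant factors of $\min\{1,a\}$. The method of types therefore gives
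$$\frac{\Phi(v)}C\doteq e^{n\psi},\qquad\psi=\max_Q\min\{H(Q),\ s-D(Q\|P_X)\}.$$

Suppose first that $s>r+F(r)$. Then $r<\log|\mathcal X|$. Mixing the minimizer of $F(r)$ with a small amount of the uniform distribution shows that $\psi>r$. By Theorem 1(a), $\mathcal V_\rho>v$ for large $n$.

Suppose next that $s<r+F(r)$. Then every $Q$ has $H(Q)<r$ or $s-D(Q\|P_X)<r$, so $\psi<r$. If also $u>E_\rho$, then Theorem 1(b) applies for large $n$, because $\lambda=O(n)$. It gives $\mathcal V_\rho\le v$. ∎

In this setting, the synchronized exponent is therefore achievable if and only if
$$c+r+F(r)\ge\rho\Big(R-H_{\frac1{1+\rho}}(P_X)\Big).\tag{7}$$
The right side is positive for every non-uniform source. With seeds of $o(n)$ bits the exponent is $\rho R$, the same as if all $M$ queries had to be sent. A private bit per query is worth exactly one common bit as long as $r\le H(P_X)$, and is worth more beyond that point. For the example of the introduction, the right side of (7) is $\log2-\log1.8=\log(10/9)$.

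The table in Lemma 2 has exponential size. For $\rho\ge1$ and private seeds, it can be replaced by a counter with a pseudorandom offset. We use the following result of Alon, Goldreich, Håstad and Peralta [17]. For all $d,b\ge1$ there is a map $y:\{0,1\}^{2b}\to\{0,1\}^d$, computable in time polynomial in $d$ and $b$, such that for uniform $S$,
$$\big|\mathbb E(-1)^{u\cdot y(S)}\big|\le\eta\triangleq d\,2^{-b}\qquad\text{for every nonzero }u\in\{0,1\}^d.$$

Let $d=\lceil\log_2N\rceil$. The seed of query $i$ is a pair $(j,s)\in\{0,\dots,d\}\times\{0,1\}^{2b}$, so that $K=(d+1)4^b$ and $C=1$. Form the bitwise sum $i\oplus s$ if $j\le2b$, and $i\oplus y(s)$ otherwise. Read its $j$ lowest bits as an integer $k$. The query is the password of rank $k+1$, or any fixed password if $k\ge N$.

**Theorem 2.** Let $\rho\ge1$ and $M\ge N$. Under every ordering, this strategy satisfies
$$\mathbb E[G^\rho]=O_\rho\Big(d^\rho\,\mathbb E[G^*(X)^\rho]+\frac{d^2(1+\log M)}{4^b}\,M^\rho\Pr\{G^*(X)>4^b/2\}\Big).$$
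For i.i.d. passwords with $M\doteq e^{nR}$ and $4^b\doteq e^{nr}$, where $r\neq\log|\mathcal X|$, it attains the exponent of Corollary 1 with $c=0$, in time polynomial in $n$ per query.

*Proof.* Consider the first $t$ queries delivered, and fix $j$. For $0\le k<2^j$, let $A(k)$ be the number of these queries whose index has $j$ lowest bits equal to $k$. Since $M\ge N>2^{j-1}$, we have $A(k)\le\lceil M2^{-j}\rceil\le2M2^{-j}$. Let $\varphi(k)$ be the sum, over these $t$ queries, of the probability of producing $k$ given $j$.

If $j\le2b$, then $\varphi$ is identically $t2^{-j}$. Otherwise $\varphi$ is the convolution, over $\{0,1\}^j$, of $A$ with the law of the $j$ lowest bits of $y(S)$. By Parseval's identity,
$$\sum_k\big(\varphi(k)-t2^{-j}\big)^2\le\eta^2\sum_kA(k)^2\le2\eta^2tM2^{-j}.$$
So at most $8\eta^22^jM/t$ values of $k$ have $\varphi(k)<t2^{-j-1}$.

Assign each password $x$ to the level $j$ with $2^{j-1}<G^*(x)\le2^j$. Call $x$ *bad* if $\varphi(G^*(x)-1)<t2^{-j-1}$ at that level. Bad passwords occur only at levels $j>2b$. A password at such a level has probability at most $2^{2-j}\Pr\{2^{j-2}<G^*(X)\le2^{j-1}\}$.

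A password that is not bad is missed by all $t$ queries with probability at most $\exp(-t2^{-j-1}/(d+1))$. Summing over the levels gives
$$\Pr\{G>t\}\le\mathbb E\exp\Big(-\frac t{4(d+1)G^*(X)}\Big)+32\eta^2\,\frac Mt\,\Pr\{G^*(X)>4^b/2\}.$$
The stated bound follows from $\mathbb E[G^\rho]\le1+\rho2^{\rho-1}\sum_{t=1}^{M-1}t^{\rho-1}\Pr\{G>t\}$.

For i.i.d. passwords, the source coding bound [19] gives $\Pr\{G^*(X)>4^b/2\}\le e^{-nF(r)+o(n)}$, which yields the exponent. Finally, order the list type class by type class, and lexicographically within each class. Given the sorted list of the polynomially many types, enumerative coding [21] finds the password of a given rank in polynomial time. ∎

**Remark 1 (Finite lists).** Fix $P$, $C$ and $K<N$. For a small enough constant $\tau>0$, the value $\Phi(\tau M^\rho)$ exceeds $CK$, and it does not depend on $M$. Lemma 1 then gives $\mathcal V_\rho=\Omega(M^\rho)$. So the cost of short seeds grows without bound as the lists get longer.

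**Remark 2 (Failed attacks).** Charging only $M$ for a failure makes the converse stronger. When $M$ is well above $\lambda N$, our strategy almost never fails. Indeed, in the random table of Lemma 2, the queries equal any given $x$ independently, each with probability at least $\delta/(2\lambda N)$. By Markov's inequality, some table satisfies (4) for all $B$ and also fails with probability at most $3e^{-\delta M/(2\lambda N)}$. This is doubly exponentially small when $R>\log|\mathcal X|$.

**Remark 3 (Agents with several queries).** Suppose that $M/\ell$ agents each have a single private seed and send $\ell$ queries. Lemma 1 does not use the independence of the private seeds, so Theorem 1(a) is unchanged.

For achievability, use a table with $M/\ell$ queries and level $v/\ell^\rho$, and let each agent repeat its guess $\ell$ times. This leaves $\Phi$ unchanged, so Theorem 1(b) holds with $\kappa\ell^\rho$ in place of $\kappa$.

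If each agent's queries must arrive in order, apply the proof of Lemma 1 to whole agents. Then Theorem 1(a) holds with $\ell CK$ in place of $CK$. Corollary 1 thus holds in both variants whenever $\ell\doteq1$, as when an address is blocked after a few attempts.

## IV. Constraints on the Number of Guesses

We turn to the second criterion of [1]. Only the first $J\le M$ queries are examined, and we define
$$\mathrm P_J\triangleq\max_f\min_\pi\Pr\{\text{one of the first }J\text{ queries equals }X\}.$$
For i.i.d. passwords and $J\doteq e^{n\alpha}$, the method of types gives the synchronized benchmark
$$\Pr\{G^*(X)\le J\}\doteq e^{-nE^{\rm synchr}(\alpha)},\qquad E^{\rm synchr}(\alpha)=\min_Q\big\{D(Q\|P_X)+[H(Q)-\alpha]_+\big\}.$$
With unlimited randomness, asynchronous agents attain this exponent [1].

**Theorem 3.** Consider i.i.d. passwords, with $J\le M$, $M\doteq e^{nR}$ and $J\doteq e^{n\alpha}$.

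(a) If $C$ and $K$ are fixed and $\Delta=(R-\alpha)/(CK)$, then
$$\lim_{n\to\infty}-\frac1n\log\mathrm P_J=\min\big\{H_\infty(P_X),\ \Delta+E^{\rm synchr}(\alpha+\Delta)\big\}.$$

(b) If $\alpha>H(P_X)$ and $CK\doteq1$, then $\mathrm P_J=(J/M)^{1/(CK)}+o(1)$.

The exponent in (a) is at most $E^{\rm synchr}(\alpha)+\Delta$, so a constant number of bits brings it arbitrarily close to the synchronized one. In (b), suppose that $H(P_X)<\alpha<R$. If $CK/n\to\xi\in(0,\infty)$, then $\mathrm P_J\to e^{-(R-\alpha)/\xi}$. The probability of success thus rises from $0$ to $1$ around a seed length of $\log_2n$ bits.

The moments require much longer seeds, because a stalled attack costs about $M^\rho$ and so matters even when it is exponentially unlikely.

The proof uses the following non-asymptotic bounds.

**Lemma 3.** Let $\theta=(J/M)^{1/L}$. For every $P$ and every integer $m\ge1$,
$$\max\Big\{p_1,\ \frac{\theta\Pr\{G^*(X)\le J/\theta\}}{e^3L(1+\log N)^2}\Big\}\le\mathrm P_J\le(\theta m+L+1)\Big(p_1+\frac{\Pr\{G^*(X)\le Jm\}}m\Big).$$

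*Proof.* For the upper bound, split the passwords into $m$ classes according to their rank modulo $m$. Select $k=\min\{m,\lceil\theta m\rceil+L\}$ classes uniformly at random. The entries of a query lie in at most $L$ classes. All of these are selected with probability $1$ if $k=m$, and otherwise with probability at least $((k-L)/m)^L\ge J/M$.

Hence, for some selection, there are $J$ queries whose entries all lie in selected classes. Deliver these first. They test at most $J$ passwords in each of the $k$ classes. Setting $p_j=0$ for $j>N$, any $J$ passwords of one class have total probability at most
$$\sum_{i=0}^{J-1}p_{im+1}\le p_1+\frac1m\Pr\{G^*(X)\le Jm\}.$$
This proves the upper bound.

For the lower bound, always guessing the most likely password achieves $p_1$. Next, let $J'$ maximize $jp_j$ over the integers $1\le j\le\min\{N,J/\theta\}$. Then
$$J'p_{J'}\ge\frac{\Pr\{G^*(X)\le J/\theta\}}{1+\log N}.$$
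Draw all table entries independently and uniformly from the $J'$ most likely passwords. Put $u=\theta J'/(e^3(1+\log N))$, and note that $u\log N\le J$. The probability that some $J$ queries contain at most $u$ distinct passwords is at most
$$\binom MJN^u\Big(\frac u{J'}\Big)^{JL}\le\Big(\frac{eM}J\Big)^Je^J\big(\theta e^{-3}\big)^{JL}=e^{2J-3JL}<1.$$
So there is a table in which any $J$ queries contain more than $u$ distinct passwords. Each of these is sent with probability at least $1/L$, which gives $\mathrm P_J\ge up_{J'}/L$. ∎

*Proof of Theorem 3.* For (a), apply Lemma 3 with $m=\lfloor1/\theta\rfloor\doteq e^{n\Delta}$. Since $p_1=e^{-nH_\infty(P_X)}$, both bounds have the stated exponent.

For (b), take $m=nL$ in Lemma 3. Since $mp_1\to0$, we get $\mathrm P_J\le\theta+o(1)$.

For the reverse inequality, fix $\alpha'\in(H(P_X),\alpha)$. Choose a set $\mathcal T$ of at most $e^{n\alpha'}$ passwords with $P(\mathcal T)\to1$, and draw all table entries independently from $P(\cdot\mid\mathcal T)$. Let $\nu$ be the law of $(W,X)$ given $X\in\mathcal T$.

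Let $B\subseteq[C]\times\mathcal T$ have sections $B_w$. By the AM–GM inequality, a query covers no member of $B$ with probability
$$\prod_{w}\big(1-P(B_w\mid\mathcal T)\big)^K\le(1-\nu(B))^L.$$
Apply Lemma 5 with $\delta=1/n$ and $y=C|\mathcal T|$, and take a union bound over the $2^{C|\mathcal T|}$ sets $B$. We obtain a table such that
$$U(B)\le(1+1/n)\,M\,(1-\nu(B))^L+2nC|\mathcal T|\qquad\text{for all }B\subseteq[C]\times\mathcal T.$$

Given an ordering, let $B$ be the set of targets in $[C]\times\mathcal T$ that are covered by fewer than $nK$ of the first $J$ queries. Then $J\le U(B)+nL|\mathcal T|$. Since $nL|\mathcal T|=o(J)$, it follows that $1-\nu(B)\ge(1-o(1))\theta$, uniformly over the orderings.

Each target of $[C]\times\mathcal T$ outside $B$ is found with probability at least $1-(1-1/K)^{nK}\ge1-e^{-n}$. Hence $\mathrm P_J\ge(1-o(1))\theta$. ∎

## V. Conclusion

We have determined how far the asynchronous attack of [1] can be derandomized when the agents prepare finitely many queries. For moment levels a polylogarithmic factor above the synchronized optimum, the number of seed values required is asymptotically $\Phi(v)$ whenever this quantity is large. For i.i.d. passwords, condition (7) marks the point at which randomness stops compensating for the lack of synchronization. The two criteria of [1] behave alike when randomness is free, but for non-uniform sources the moments need a linear number of bits, while a logarithmic number suffices for likely success above the entropy rate.

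Three questions remain open here. Our explicit strategy does not cover $\rho<1$ or common seeds. Theorem 1 does not give the seed size needed to come within a constant factor of the cost with unlimited randomness. Finally, Remark 3 does not settle the case in which each agent stretches one private seed over exponentially many queries.

## References

[1] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Why botnets work: Distributed brute-force attacks need no synchronization," *IEEE Trans. Inf. Forensics Security*, vol. 14, no. 9, 2019. arXiv:1805.11666.

[2] J. L. Massey, "Guessing and entropy," in *Proc. IEEE ISIT*, 1994.

[3] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[4] M. K. Hanawal and R. Sundaresan, "Randomised attacks on passwords," DRDO–IISc technical report, 2010.

[5] S. Boztaş, "On Rényi entropies and their applications to guessing attacks in cryptography," *IEICE Trans. Fundamentals*, 2014.

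[6] N. Merhav and A. Cohen, "Universal randomized guessing with application to asynchronous decentralized brute-force attacks," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[7] N. Merhav, "Guessing individual sequences: Generating randomized guesses using finite-state machines," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, 2020.

[8] S. Kuzuoka, "Asynchronous guessing subject to distortion," arXiv:2012.04901, 2020.

[9] P. Fraigniaud, A. Korman, and Y. Rodeh, "Parallel exhaustive search without coordination," in *Proc. ACM STOC*, 2016.

[10] "A time-randomness trade-off for search on a line," arXiv:2612.17040, 2026.

[11] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, no. 1, 1985.

[12] M. Sipser, "Expanders, randomness, or time versus space," *J. Comput. Syst. Sci.*, vol. 36, 1988.

[13] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, 2000.

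[14] V. L. Alev and U. A. First, "Hypergraph samplers: Typical and worst case behavior," arXiv:2601.20039, 2026.

[15] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, 1998.

[16] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. IEEE FOCS*, 2001.

[17] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Struct. Algorithms*, vol. 3, 1992.

[18] O. Goldreich and A. Wigderson, "Tiny families of functions with random properties: A quality-size trade-off for hashing," *Random Struct. Algorithms*, vol. 11, 1997.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[20] J. C. Gittins, "Bandit processes and dynamic allocation indices," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

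[21] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, no. 1, 1973.

## Appendix: Additional Lemmas

Both lemmas are known, and we include their short proofs for completeness.

**Lemma 4 (Dependent rounding [15], [16]).** Given weights $q(x)\in[0,1]$ on a finite set, there is a random subset $\mathcal R$ with $|\mathcal R|\le\lceil\sum_xq(x)\rceil$ such that, for every subset $B$,
$$\Pr\{\mathcal R\cap B=\emptyset\}\le\prod_{x\in B}(1-q(x)).$$

*Proof.* Add a dummy element so that the weights sum to $\lceil\sum_xq(x)\rceil$. While two weights $q(a)$ and $q(b)$ lie in $(0,1)$, replace them by $q(a)+\zeta$ and $q(b)-\zeta$. Here $\zeta$ has mean zero and takes the two extreme values that keep both weights in $[0,1]$.

Each step preserves the sum and makes at least one more weight integral. The process therefore ends at the indicator of a set, and we let $\mathcal R$ be this set without the dummy. Since
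$$\mathbb E\big[(1-q(a)-\zeta)(1-q(b)+\zeta)\big]=(1-q(a))(1-q(b))-\mathbb E[\zeta^2],$$
the product $\prod_{x\in B}(1-q(x))$ is a supermartingale. Its final value is the indicator of the event $\mathcal R\cap B=\emptyset$. ∎

**Lemma 5 (Chernoff bound).** Let $U$ be a sum of independent indicators with mean at most $a$. For $\delta\in(0,1]$ and $y>0$,
$$\Pr\{U\ge(1+\delta)a+2y/\delta\}\le e^{-y}.$$

*Proof.* We have $\mathbb E[(1+\delta)^U]\le e^{\delta a}$ and $\log(1+\delta)\ge\delta/(1+\delta)$. By Markov's inequality, the probability is at most $e^{-2y/(1+\delta)}\le e^{-y}$. ∎
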